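# Certification from Component Data: A Dimension-Free Wilks Inequality, up to a Tolerance, for Bounded Functions of Independent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a known function $F$, with values in $[0,1]$, of $m$ independent inputs with unknown laws. Each input is sampled separately at least $n$ times. We prove that for every $\gamma\in(0,1]$ there is a constant $C_\gamma$ such that, for $n\ge C_\gamma$ and $d\ge1$, the nonparametric likelihood ratio bound with threshold $(1+\gamma)\log\delta^{-1}+C_\gamma d$, increased by $n^{-d}$, is an upper confidence bound for $\mathbb EF$ of level $1-\delta$. The threshold does not depend on $m$, on $F$ or on the input spaces. No diameter, tail, monotonicity or nondegeneracy assumption is needed. The coefficient of $\log\delta^{-1}$ cannot be smaller than one, linear growth in $d$ is necessary, and the tolerance $n^{-d}$ cannot be removed in general. For finite input spaces, and systems whose failure probability is at most a quarter of the target, we also determine up to logarithmic factors how many samples any certification test needs. The likelihood ratio test attains this number up to such factors. The constants are large and have not been optimized.

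## 1 Introduction

A system that must fail very rarely can seldom be tested often enough to show that it does. Its components can often be tested, and a model then describes how they combine. The National Research Council's review of the Quantification of Margins and Uncertainties (QMU) identifies this aggregation step as an unresolved problem [1]. Lucas, Owhadi and Ortiz [2] aggregate uncertainties through the McDiarmid diameter of the response. Scovel and Steinwart [3] turn their criteria into hypothesis tests with a tolerance. The diameter must be known, and the tests in [3] that estimate it depend instead on a coefficient of separability and a tail function. Here we show that no such parameter is needed when the model is known and the inputs can be observed.

The framework is as follows. Let $\mu=\mu_1\otimes\cdots\otimes\mu_m$ be an unknown product probability measure on a product $\mathcal X=\mathcal X^1\times\cdots\times\mathcal X^m$ of standard Borel spaces. Let $F:\mathcal X\to[0,1]$ be known and measurable, and write $\mu(F)=\int F\,d\mu$. In the main example $F$ indicates that a performance $G$ is below its design threshold $a$, so that $\mu(F)$ is the failure probability.

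For each $j$ we observe $X^j_1,\dots,X^j_{n_j}$ with law $\mu_j$, all observations being independent. Let $\hat\mu_j$ be their empirical measure, $\hat\mu=\bigotimes_j\hat\mu_j$, and $n=\min_jn_j$. A test $T$ certifies the system when $T=1$. We require that this happen with probability at most $\delta$ whenever $\mu(F)\ge\varepsilon$. This is the type II error of [3].

The natural statistic is the logarithm of the likelihood ratio,
$$
\Delta(t):=\inf\Big\{\sum_{j=1}^m n_j\,\mathrm{KL}(\hat\mu_j\|\nu_j):\ \nu=\nu_1\otimes\cdots\otimes\nu_m,\ \nu(F)\ge t\Big\}.
$$
The probability measures $\nu_j$ may charge states that were never observed. The question is how large $\Delta$ must be before we certify.

Exact limits from component data go back to Buehler [4]; see Li [5] for their computation. Madansky [6] and Myhre and Saunders [7] calibrate the likelihood ratio for binary components by Wilks' theorem. Lam and Qian [8] treat general inputs by empirical likelihood [9]. These calibrations are asymptotic, with $m$ fixed and a nonvanishing first-order effect. Among finite-sample results, Kaufmann and Koolen [10] give time-uniform thresholds for one-parameter exponential families. They grow linearly with $m$, or with a rank of the testing problem. For $m=1$, Ming, Ramdas, Shen, Wang and Waudby-Smith [11] recently proved that the threshold $\log\delta^{-1}$ is valid. We know of no earlier finite-sample threshold for general $F$ that is independent of $m$.

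Section 2 gives such a threshold, once $n$ exceeds a constant. The role of the number of degrees of freedom is played by
$$
d=\frac{\log(1/\text{tolerance})}{\log n}.
$$
For example, a tolerance of $10^{-12}$ with $10^4$ samples per input gives $d=3$, whatever the number of inputs. In Section 3 we show, for finite input spaces and systems safe by a factor of four, that the resulting test needs at most logarithmic factors more samples than any other valid test.

The proof constructs $\nu$ one block of observations at a time. Sequential constructions of this kind appear in Marton's coupling [12] and in online tampering arguments [13]. We control ours by the ratio of two $L^1$ norms, one formed with damped sampling noise and the other with amplified complex noise. The complex noise supplies the uniform convexity of $L^1$ studied in [14]. We compare the two norms by analytic continuation, a method related to the polynomial inequalities of [15, 16].

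## 2 Certification without Diameters

We begin with the main result. Where measurability of $\Delta$ is in doubt, probabilities are outer probabilities.

**Theorem 2.1.** *For every $\gamma\in(0,1]$ there is a constant $C_\gamma$ with the following property. Let $m$, $\mathcal X$, $\mu$ and $F:\mathcal X\to[0,1]$ be arbitrary, and let $n\ge C_\gamma$, $d\ge1$ and $0<\delta<1$. Put*
$$
r:=(1+\gamma)\log\delta^{-1}+C_\gamma d .
$$
*Then*
$$
\mathbb P\big(\Delta(\mu(F)-n^{-d})>r\big)\le\delta .
$$
*If $F$ is a sum of bounded measurable functions of at most $d$ inputs each, then also $\mathbb P(\Delta(\mu(F))>r)\le\delta$.*

Thus $\sup\{t:\Delta(t)\le r\}+n^{-d}$ is an upper confidence bound for $\mu(F)$. Applying the theorem to $1-F$ gives a lower one. Since $\Delta$ is nondecreasing, we also obtain a test.

**Corollary 2.2 (Certification).** *Let $0<\zeta<\varepsilon<1$ and $n\ge C_\gamma$. Let $r$ be as in Theorem 2.1 with $d=\max(1,\log\zeta^{-1}/\log n)$, and define*
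$$
T:=\begin{cases}1,&\Delta(\varepsilon-\zeta)>r,\\0,&\Delta(\varepsilon-\zeta)\le r.\end{cases}
$$
*Then $\mathbb P(T=1)\le\delta$ for every product measure $\mu$ with $\mu(F)\ge\varepsilon$.*

Example 5.1 in the Appendix shows that $1+\gamma$ cannot be replaced by a number smaller than one. Example 5.2 shows that the threshold must grow linearly in $d$, and that without a tolerance no threshold independent of $m$ is valid.

**Remark 2.3 (Connection with Scovel and Steinwart [3] and QMU).** Suppose that $F=1_{\{G<a\}}$, where $G$ has partial diameters $D_j$ and McDiarmid diameter $\mathcal D=(\sum_jD_j^2)^{1/2}$. If $\sum_jn_j\mathrm{KL}(\hat\mu_j\|\nu_j)\le s$, then the Pinsker and Cauchy–Schwarz inequalities give $|\nu(G)-\hat\mu(G)|\le\mathcal D\sqrt{s/(2n)}$. McDiarmid's inequality [17] under $\nu$ then shows that Corollary 2.2 certifies whenever
$$
\frac{\hat\mu(G)-a}{\mathcal D}>\sqrt{\tfrac12\log(\varepsilon-\zeta)^{-1}}+\sqrt{\frac r{2n}} .
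$$
This has the form of the margin-to-uncertainty criterion in [3], with $r$ in place of $\log\delta^{-1}$. Our test benefits from a small diameter without using its value, and it remains valid when $\mathcal D=\infty$. The data differ, however: [3] observes outputs of a response that may be unknown, whereas we observe inputs of a known model.

**Remark 2.4 (Limitations).** The constant $C_\gamma$ can be computed from the proof, but that value is too large for practical use. Evaluating $\Delta$ is in general a nonconvex optimization problem, which we do not address. Finally, the guarantee concerns the model, whose discrepancy from the physical system must be validated separately.

## 3 The Number of Experiments Needed for Certification

We now compare Corollary 2.2 with all other tests. In this section each $\mathcal X^j$ is finite with at least two points, $\ell:=\sum_j|\mathcal X^j|$, all $n_j$ equal $n$, and $F$ is the indicator of a nonempty set.

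For $S\subset\{1,\dots,m\}$, let $\mu(F|x_S)$ be the failure probability when the inputs in $S$ are fixed at the values $x_S$. These values may have probability zero. Define
$$
n_*:=\max_{S\ne\emptyset,\ x_S}\Big(\frac{\mu(F|x_S)}{\varepsilon}\Big)^{1/|S|}\ge1,\qquad d_*:=1+\frac{\log(4/\varepsilon)}{\log(4n_*)} .
$$
The ratio $\mu(F|x_S)/\varepsilon$ is the risk achievement worth [18] of the states $x_S$, measured against the target. Its largest value per component determines the cost of certification.

**Theorem 3.1.** *In the setting of this section, let $0<\varepsilon,\delta\le1/4$ and $\mu(F)\le\varepsilon/4$.*

1. *Suppose that a test certifies with probability at most $\delta$ under every product measure $\nu$ with $\nu(F)\ge\varepsilon$, and with probability at least $1-\delta$ under $\mu$. Then $n\ge n_*/(6d_*)$.*
2. *The test of Corollary 2.2 with $\gamma=1$ and $\zeta=\varepsilon/2$ certifies with probability at least $1-\delta$ under $\mu$, provided that*
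$$
n\ge C\,n_*\log(1/\varepsilon)\,\big(d_*\log\ell+\log\delta^{-1}\big),
$$
*where $C$ is an absolute constant.*

The test in the first assertion may be designed for the particular $\mu$. The test in the second uses no knowledge of $\mu$.

For two redundant components with failure probabilities $\varepsilon_1$ and $\varepsilon_2$, we have $n_*=\max(\varepsilon_1/\varepsilon,\varepsilon_2/\varepsilon,\varepsilon^{-1/2})$. For a monotone system whose components never fail and whose smallest cut set has $s$ elements, $n_*=\varepsilon^{-1/s}$. By comparison, pass/fail trials of the whole system must number at least a constant times $1/\varepsilon$.

## 4 Proofs

We write $\psi(x):=\min(x^2,|x|)$ and note that $\psi(x+y)\le4\psi(x)+4\psi(y)$. We also write $\mu(f;E):=\int_Ef\,d\mu$.

### Proof of Theorem 2.1

We need three lemmas. The first two concern a single input. In them $\mu$ is a probability measure on one space, $X_1,\dots,X_k$ are i.i.d. with law $\mu$, and $\hat\sigma$ is their empirical measure.

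For a probability measure $\sigma$ and a probability vector $w=(w_0,\dots,w_k)$, put
$$
I(\sigma):=k\,\mathrm{KL}(\hat\sigma\|\sigma),\qquad I(w):=-\sum_{i=1}^k\log(kw_i).
$$
The log-sum, arithmetic-geometric mean and Pinsker inequalities give, respectively,
$$
I(\sigma)\le I(w)\ \text{ if }\ \sigma\ge\sum_{i=1}^kw_i\delta_{X_i},\qquad w_0\le\frac{I(w)}k,\qquad\sum_{i=1}^k\Big|w_i-\frac1k\Big|\le\sqrt{\frac{2I(w)}k}.\tag{1}
$$
For a bounded function $c$ with $\mu(c)=0$ and essential supremum $c^*$, define
$$
w(c):=w_0c^*+\sum_{i=1}^kw_ic(X_i),\qquad\Lambda(c):=\max_w\big(k\,w(c)-I(w)\big).
$$
The maximizer is unique. Moving it towards $(1,0,\dots,0)$ shows that it satisfies $w(c)\ge c^*-1\ge-1$.

**Lemma 4.1.** *For each $\lambda\in(0,1)$ there is $\kappa>0$ such that, for all sufficiently large $k$ depending only on $\lambda$, and all $\mu$ and $c$ as above,*
$$
\mathbb Ee^{-\lambda\Lambda(c)}\le1-\kappa\min\big(1,\mu(\psi(c))\big).
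$$

**Proof.** Put $c_i=c(X_i)$ and $A=\mu(\psi(c))$. We may assume $c^*>0$, since otherwise $c=0$ almost everywhere. All constants depend only on $\lambda$.

*A crude bound.* We use the duality of [19] and the expansion in [11]. Let $t$ maximize $\prod_i(1-tc_i)$ over $[0,1/c^*]$, and put $w_i=1/(k(1-tc_i))$ for $i\ge1$. Then $\sum_{i\ge1}w_i=1+t\sum_{i\ge1}w_ic_i$. Whether $t$ is interior or an endpoint, the first-order condition shows that these weights extend to a probability vector with $w(c)\ge0$. Hence $e^{-\Lambda(c)}\le\prod_i(1-tc_i)$.

This product is a convex combination of the $k+1$ normalized elementary symmetric polynomials in the variables $1-c_i/c^*$. Each of these polynomials is nonnegative with mean one. Therefore
$$
\mathbb Ee^{-\Lambda(c)}\le k+1.\tag{2}
$$

*Small $A$.* Choose $\iota\in(0,1/2]$ with $\iota^\lambda\le(1-\lambda)/2$. Put $c'=\min(c,1-\iota)$ and $y=c'/(1-c')$, so that $|y|\le1/\iota$. For some $\kappa_1>0$ and all $s\in(0,1]$ we have, pointwise,
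$$
\begin{aligned}
(1-c')^\lambda-2\lambda(c-1)_+&\le1-\lambda c-\kappa_1\psi(c),\\
\big|(1-c')^\lambda(e^{\pm sy}-1)\mp sc\big|&\le Cs\,\psi(c).
\end{aligned}\tag{3}
$$
The first inequality follows from strict concavity when $c\le1-\iota$, and from the choice of $\iota$ otherwise. The second follows from Taylor's formula when $|c|\le1/2$, and from the bound on $y$ otherwise. Fix $s$ with $Cs\le\kappa_1/2$.

Let $y_i=y(X_i)$, $c_i'=c'(X_i)$, $D=\sum_iy_i$, $P=4k\mu(c>1)\le4kA$ and $W=k+D+P$. Take $w_0=P/W$ and $w_i=(1+y_i)/W$. Since $(1+y_i)c_i\ge y_i$ and $Pc^*\ge P+4k\mu((c-1)_+)$, we obtain
$$
-\Lambda(c)\le\sum_i\log(1-c_i')+k\Big(\log\frac Wk-1+\frac kW\Big)-\frac{4k^2}W\mu((c-1)_+).
$$
Suppose that $A\le1/8$ and $k\ge12/s^2$, and consider the event $|D|\le s^2k/12$. On it $k/2\le W\le2k$. Using $\log x-1+1/x\le(x-1)^2/x$ and $\log\cosh x\ge\psi(x)/3$, the middle term is at most
$$
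\frac{4D^2}k+64kA^2\le\log\cosh(sD)+64kA^2 .
$$
By independence and (3), the contribution of this event to $\mathbb Ee^{-\lambda\Lambda(c)}$ is at most
$$
\exp\Big(k\big[\mu((1-c')^\lambda)-1+\tfrac{\kappa_1}2A+64A^2-2\lambda\mu((c-1)_+)\big]\Big).
$$
For $A\le\kappa_1/256$ this is at most $e^{-\kappa_1kA/4}$.

On the complementary event, at least $ak$ of the $|y_i|$ exceed $s^2/24$, where $a=\iota s^2/24$. Each does so with probability at most $CA$. By (2) and Hölder's inequality, this event contributes at most $(k+1)\big(2^k(CA)^{ak}\big)^{1-\lambda}$. Thus there is $A_0\in(0,1)$ such that, for large $k$,
$$
\mathbb Ee^{-\lambda\Lambda(c)}\le e^{-\kappa_1kA/4}+2^{-k}A\le1-A/4\qquad\text{if }A\le A_0.\tag{4}
$$

*Large $A$.* If $A>A_0$, choose $t\in(0,1)$ with $\mu(\psi(tc))=A_0$. If $\Lambda(tc)\ge1$, its maximizer has $w(c)>0$, and so $\Lambda(c)\ge1$. By (4) and Markov's inequality, $\mathbb P(\Lambda(c)<1)$ is therefore exponentially small in $k$, uniformly in $c$. By (2),
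$$
\mathbb Ee^{-\lambda\Lambda(c)}\le e^{-\lambda}+(k+1)\,\mathbb P(\Lambda(c)<1)^{1-\lambda},
$$
which is at most $(1+e^{-\lambda})/2$ for large $k$. ∎

The next lemma is one step of the construction. Let $f(x,\cdot)$ and $h(x,\cdot)$ be uniformly bounded, jointly measurable families of random variables on an auxiliary probability space, with $f$ real and $h$ complex. Write $f(\sigma)=\int f(x,\cdot)\,d\sigma(x)$, and likewise for $h$. Define the convex functions
$$
u(\sigma):=\|f(\sigma)_+\|_1,\qquad b(\sigma):=\|h(\sigma)\|_1 .
$$
Given $\tau$ and $K$, let $z_1,\dots,z_k$ be independent of each other and of the sample, and uniform on $\{\pm K,\pm\mathrm iK\}$. Put
$$
\xi:=\mu+\tau(\hat\sigma-\mu),\qquad\omega:=\hat\sigma+\sum_iz_i(\delta_{X_i}-\mu),\tag{5}
$$
and $M:=\mathbb Eu(\xi)$, $N:=\mathbb Eb(\omega)$.

**Lemma 4.2.** *For each $\theta\in(0,1)$ there are $k_0$, $p\ge2$, $\tau\in(0,1/2)$ and $K$, depending only on $\theta$, with the following property. If $k_0\le k<2k_0$ and $0<M\le N$, then there is a probability measure $\sigma$, depending on the sample and on independent randomization, such that $u(\sigma)>0$ almost surely and*
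$$
\mathbb E\Phi(\sigma)\le\Big(\frac NM\Big)^p,\qquad\text{where }\ \Phi(\sigma):=e^{\theta I(\sigma)}\Big(\frac{b(\sigma)}{u(\sigma)}\Big)^p .
$$

**Proof.** Fix $\lambda\in(\sqrt\theta,1)$, and take $k_0\ge6/(\lambda^2-\theta)$ large enough for Lemma 4.1. Below, $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $\theta$, $\lambda$ and $k_0$, and **not** on $p$, $\tau$ or $K$. We take $p$ large in terms of these constants, and then $\tau$ small and $K$ large in terms of $p$.

*Step 1: a lower bound for $N$.* Put $g(x)=\|h(\delta_x)-h(\mu)\|_1$ and $g_*=\max_ig(X_i)$. For complex $x$ and $y$,
$$
\mathbb E|x+z_1y|\ge\big(|x|^2+K^2|y|^2/4\big)^{1/2}.
$$
To see this, take $x=1$ and average the inequality $|1+v|+|1-v|\ge2(1+(\operatorname{Im}v)^2)^{1/2}$ over $v=Ky$ and $v=\mathrm iKy$.

Given the sample, use Jensen's inequality to discard all $z_i$ except one for which $g(X_i)=g_*$. Minkowski's inequality then gives
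$$
N\ge\mathbb E\big(b(\hat\sigma)^2+K^2g_*^2/4\big)^{1/2}\ge\max\big(b(\mu),K\mu(g)/2\big).\tag{6}
$$

*Step 2: a reduction.* Fix a probability measure $\eta\ge\mu/2$ with $u(\eta)>0$. Let $\alpha(x)$ be the integral of $f(\delta_x)-f(\mu)$ over $\{f(\eta)>0\}$. Then $\mu(\alpha)=0$, and $u(\sigma)\ge u(\eta)+(\sigma-\eta)(\alpha)$ for every probability measure $\sigma$. With $0/0=0$, put
$$
t_i=\frac1{4k}\Big(1+\frac{\alpha_-(X_i)}{\mu(\alpha_-)}+\frac{g(X_i)}{\mu(g)}\Big)^{-1},\qquad\rho=\sum_it_i\delta_{X_i}+\tfrac141_{\{\alpha>0\}}\mu,
$$
and $\sigma=\eta+\rho-\rho(1)\mu$. Since $\rho(1)\le1/2$, this is a probability measure with $\sigma\ge\rho$. We have $\rho(\alpha)\ge0$, so $u(\sigma)\ge u(\eta)$. Moreover $b(\sigma)\le b(\eta)+\mu(g)$, and $\mathbb Ee^{I(\sigma)}\le12^k$ by (1). With $L=12^{k/p}\le2$, it follows that
$$
\mathbb E\Phi(\sigma)\le\big(L(b(\eta)+\mu(g))/u(\eta)\big)^p .
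$$

From now on let $\eta=(\mu+\hat\sigma)/2$. Suppose that $Nu(\eta)>ML(b(\eta)+\mu(g))$ with positive probability. Then we draw an independent copy of $\eta$ conditioned on this event, and the construction above proves the lemma. We may therefore assume that, almost surely,
$$
Nu(\eta)\le ML\big(b(\mu)+\hat\sigma(g)/2+\mu(g)\big).\tag{7}
$$
Convexity gives
$$
M\le(1-2\tau)u(\mu)+2\tau\,\mathbb Eu(\eta)\le\mathbb Eu(\eta).\tag{8}
$$
Taking expectations in (7), we get $N\le2b(\mu)+4\mu(g)$. For $K\ge8+4p$, (6) then gives $\mu(g)\le b(\mu)/p$, and in particular $b(\mu)>0$. By (6) and (7), also $\mathbb Eu(\eta)\le4M$. Hence (8) gives $u(\mu)\ge(1-8\tau)M$.

Take $\tau\le1/(16p)$, and rescale $f$ and $h$ so that $u(\mu)=b(\mu)=1$. Then $N\ge1$ and $ML\le1+C/p$.

*Step 3: notation and estimates.* Let $\beta=pg$, and let $c=p\alpha$, where $\alpha$ is formed as in Step 2 at the measure $\mu$. Write
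$$
u(\sigma)=1+\frac{\sigma(c)+v(\sigma)}p,\qquad b(\sigma)=1+\frac{\chi(\sigma)}p .
$$
Here $v$ is convex and nonnegative with $v(\mu)=0$. Also $\mu(c)=0$, $|\chi(\sigma)|\le\sigma(\beta)$ and $\mu(\beta)\le1$. Inequality (7) becomes
$$
\hat\sigma(c)/2+v(\eta)\le C(1+\hat\sigma(\beta)).\tag{9}
$$
Conditioning on $X_1$ gives $c\le C(1+\beta)$ almost everywhere. Hence $\mu(|c|)=2\mu(c_+)\le C$.

Put $c_*=\max_i|c(X_i)|$ and $\beta_*=\max_i\beta(X_i)$. Define the events $\mathcal G=\{\beta_*\le1\}$ and $\mathcal G_0=\mathcal G\cap\{c_*\le1\}$, and the numbers
$$
A=\mu(\psi(c)),\quad B=\mu(\psi(\beta)),\quad V=\mathbb E[\min(v(\hat\sigma),1);\mathcal G_0],\quad\bar\chi=\mathbb E\chi(\hat\sigma).
$$
All four lie in $[0,C]$, and $\bar\chi^2\le\mu(\beta)^2\le4B$. Since $b(\hat\sigma)\le1+g_*$, the first inequality in (6) gives $N\ge\mathbb Eb(\hat\sigma)+(K/8)\mu(\psi(g))$. Therefore
$$
N^p\ge1+p(N-1)\ge1+\bar\chi+\frac K{8p}B.\tag{10}
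$$

Let $W=\prod_i(1+|c(X_i)|+\beta(X_i))$. A union bound over $i$ and independence give, for every $\iota>0$,
$$
\mathbb E[W;\mathcal G_0^c]\le C(A+B),\qquad\mathbb E[W^\theta;\mathcal G^c]\le\iota A+C_\iota B.\tag{11}
$$
For the second bound we used $(1+|c|+\beta)^\theta\le\iota'\psi(c)+C_{\iota'}(1+\beta)$, which holds for every $\iota'>0$ because $\theta<1$.

By (9) and convexity, $v(\eta)\le\min(CW,v(\hat\sigma))$. Since $W\le3^k$ on $\mathcal G_0$, we get $\mathbb Ev(\eta)\le C(A+B+V)$. Then (8) yields
$$
M^p\le e^{2\tau\mathbb Ev(\eta)}\le1+C\tau(A+B+V).\tag{12}
$$

On exceptional samples we shall use
$$
\sigma_0=\mu+\sum_i\frac{\delta_{X_i}-\mu}{k(1+|c(X_i)|+\beta(X_i))}.
$$
It satisfies $e^{I(\sigma_0)}\le W$, $|\sigma_0(c)|\le1$ and $\chi(\sigma_0)\le1$. Thus $\Phi(\sigma_0)\le11W^\theta$.

*Step 4: keeping the sample.* Let $\sigma_1=\hat\sigma$ on $\mathcal G_0$, and $\sigma_1=\sigma_0$ otherwise. On $\mathcal G_0$, Taylor's formula gives
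$$
\begin{aligned}
\Phi(\sigma_1)&\le e^{\chi(\hat\sigma)}\Big(1+\frac{\hat\sigma(c)+\min(v(\hat\sigma),1)}2\Big)^{-2}\\
&\le1-\hat\sigma(c)+\chi(\hat\sigma)+C(c_*^2+\beta_*^2)-\kappa\min(v(\hat\sigma),1).
\end{aligned}
$$
We have $\mathbb E\hat\sigma(c)=0$ and $|\hat\sigma(c)|+|\chi(\hat\sigma)|\le W$. So (11) gives
$$
\mathbb E\Phi(\sigma_1)\le1+\bar\chi+C(A+B)-\kappa V.\tag{13}
$$

*Step 5: reweighting the sample.* Put
$$
c^\circ=c1_{\{\beta\le1\}},\quad a=\mu(c^\circ),\quad c'=c^\circ-a,\quad A'=\mu(\psi(c')),\quad J=\mu(|c|;\beta>1).
$$
From $\mu(c)=0$ and $c\le C(1+\beta)$ we get
$$
|a|\le J\le C,\qquad a=J-2\mu(c_+;\beta>1)\ge J-CB,\qquad A\le C(A'+J).\tag{14}
$$
Let $w$ be the maximizer defining $\Lambda(c'/(\lambda^2k))$. Then $w(c')\ge-k$, and Lemma 4.1 gives
$$
\mathbb EZ\le1-\kappa A',\qquad Z:=\exp\big(\lambda I(w)-w(c')/\lambda\big).
$$
Let $s$ be the essential supremum of $c^\circ$. If $s>0$, let $\pi$ be $\mu$ conditioned on $\{c^\circ>(s-1)_+\}$. Otherwise let $\pi=\mu$. In both cases $\pi(\beta)\le1$ and $(s-1)_+\le\pi(c)\le C$.

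Let $\sigma_2=w_0\pi+\sum_{i\ge1}w_i\delta_{X_i}$ on $\mathcal G$, and $\sigma_2=\sigma_0$ otherwise. On $\mathcal G$ we have
$$
w(c')+a-w_0\le\sigma_2(c)\le C,\qquad|\sigma_2(c)|\le c_*+Cw_0 .
$$
In particular $|\sigma_2(c)|\le C$, so $u(\sigma_2)>0$ for large $p$. By (1),
$$
\sigma_2(c)^2\le C\big(\min(1,c_*^2)+I(w)\big)
$$
and
$$
\chi(\sigma_2)\le\chi(\hat\sigma)+\beta_*\sum_{i\ge1}\Big|w_i-\frac1k\Big|+w_0\le\chi(\hat\sigma)+\frac{\beta_*^2}2+\frac{2I(w)}k .
$$
Now use $(1+x/p)^{-p}\le e^{-x+x^2/p}$ for $|x|\le p/2$, and take $p$ so large that $\theta+3/k+C/p\le\lambda^2$. On $\mathcal G$ this gives
$$
\Phi(\sigma_2)\le Z^\lambda e^{Y-a},\qquad Y:=1_{\mathcal G}\Big(\chi(\hat\sigma)+\frac{\beta_*^2}2+\frac Cp\min(1,c_*^2)\Big).
$$
Here $|Y|\le3$, $\mathbb EY\le\bar\chi+CB+CA/p$ and $\mathbb EY^2\le CB+CA/p$. By Hölder's inequality and (14), for large $p$,
$$
\begin{aligned}
\mathbb E[\Phi(\sigma_2);\mathcal G]&\le e^{-a}(\mathbb EZ)^\lambda\big(\mathbb Ee^{Y/(1-\lambda)}\big)^{1-\lambda}\\
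&\le\exp\big(\bar\chi+CB-\kappa(A'+J)+CA/p\big)\le\exp(\bar\chi+CB-\kappa A).
\end{aligned}
$$
Since $\bar\chi^2\le4B$ and all these quantities are bounded, the last expression is at most $1+\bar\chi+CB-\kappa A$, with new constants. The second bound in (11), with $\iota$ small, accounts for $\mathcal G^c$. Thus
$$
\mathbb E\Phi(\sigma_2)\le1+\bar\chi+CB-\kappa A.\tag{15}
$$

*Step 6: conclusion.* Let $\sigma$ equal $\sigma_1$ with a sufficiently small constant probability, and $\sigma_2$ otherwise. By (13) and (15),
$$
\mathbb E\Phi(\sigma)\le1+\bar\chi+CB-\kappa(A+V).
$$
For small $\tau$, (12) now gives $M^p\,\mathbb E\Phi(\sigma)\le1+\bar\chi+CB$. For large $K$, this is at most $N^p$ by (10). ∎

We return to the product space. Let $\zeta=n^{-d}$ for the first assertion of the theorem, and $\zeta=0$ for the second. For an array $s=(s_{ji})$ of complex numbers, put
$$
P(s):=\int F\,d\bigotimes_j\Big(\mu_j+\frac1{n_j}\sum_is_{ji}(\delta_{X^j_i}-\mu_j)\Big)-\mu(F)+\zeta .
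$$
We write $P(\tau)$ when all entries equal $\tau$.

If $U$ and $Y$ are independent and $\mathbb EY=0$, then $t\mapsto\mathbb E|U+tY|$ is convex and is minimal at zero. Applying this conditionally to each observation shows that
$$
\mathbb E|P(s)|\ \text{ is nondecreasing in each }s_{ji}\in[0,\infty).\tag{16}
$$

**Lemma 4.3.** *For $\tau\in(0,1/2)$ and $R\ge1$ there is $\rho=\rho(\tau,R)>2$ such that, in either of the two cases, if $n\ge\rho^4$ and all $|s_{ji}|\le R$, then*
$$
\mathbb E|P(s)|\le\rho^{4d}\,\mathbb E|P(\tau)| .
$$

**Proof.** Let $F=\sum_SF_S$ be the Hoeffding decomposition under $\mu$. Orthogonality gives
$$
\mathbb E|P(s)|^2=\zeta^2+\sum_{S\ne\emptyset}\mu(F_S^2)\prod_{j\in S}\Big(\frac1{n_j^2}\sum_i|s_{ji}|^2\Big).\tag{17}
$$
In particular, $\mathbb E|P(s)|\le1$ whenever all $|s_{ji}|\le\sqrt n$.

Fix $s$ as in the statement and put $t_0=2+4R/\tau$. There are real numbers $a_{ji},b_{ji}\in[-1/2,1/2]$ such that
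$$
s_{ji}(t):=\frac\tau2\big(1+a_{ji}t+b_{ji}t^2\big)\qquad\text{satisfies}\qquad s_{ji}(\mathrm it_0)=s_{ji}.
$$
Substitute $t=(z+z^{-1})/2$. Then $t=\mathrm it_0$ corresponds to $z=\mathrm i\rho$, where $\rho=t_0+\sqrt{t_0^2+1}$.

Let $H=\mathbb E|P(\tau)|$. For any random variable $\varphi$ with $|\varphi|\le1$, the function $z\mapsto\mathbb E[\varphi P(s(t))]$ is holomorphic away from zero. On $|z|=1$ all $s_{ji}(t)$ lie in $[0,\tau]$, so by (16) its modulus is at most $H$. On $|z|=n^{1/4}$ all $|s_{ji}(t)|\le\sqrt n$, so its modulus is at most one. The three-circles theorem and a supremum over $\varphi$ give
$$
\mathbb E|P(s)|\le H^{1-4\log\rho/\log n}.
$$
In the first case $H\ge\mathbb EP(\tau)=n^{-d}$, which proves the claim.

In the second case $F_S=0$ for $|S|>d$, so $P(s(t))$ has degree at most $2d$ in $t$. The maximum principle outside the unit disc then gives the bound $\rho^{2d}H$. ∎

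We can now prove the theorem. Apply Lemma 4.2 with $\theta=1/(1+\gamma)$, and Lemma 4.3 with $R=1+2k_0K$. Suppose that $n\ge\max(k_0,\rho^4)$.

Divide each of the $m$ samples into blocks with sizes $k_l\in[k_0,2k_0)$, and enumerate all the blocks as $l=1,\dots,q$. Given measures $\sigma_l$ of total mass one, let $\nu_j=\sum_l(k_l/n_j)\sigma_l$, where the sum is over the blocks of input $j$. Put
$$
Q(\sigma_1,\dots,\sigma_q):=\nu(F)-\mu(F)+\zeta .
$$
This function is affine in each argument. For probability measures, convexity of relative entropy gives $\sum_jn_j\mathrm{KL}(\hat\mu_j\|\nu_j)\le\sum_lI(\sigma_l)$.

Form $\xi_l$ and $\omega_l$ as in (5) from an independent copy of the data. With expectations taken only over these auxiliary variables, define
$$
\begin{aligned}
M_l&=\mathbb E\,Q(\sigma_1,\dots,\sigma_l,\xi_{l+1},\dots,\xi_q)_+,\\
N_l&=\mathbb E\,|Q(\sigma_1,\dots,\sigma_l,\omega_{l+1},\dots,\omega_q)| .
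\end{aligned}
$$
Jensen's inequality in the $z_i$ and the argument for (16) give $M_l\le N_l$. Since $\mathbb EP(\tau)=\zeta\ge0$, we have $M_0\ge\frac12\mathbb E|P(\tau)|$. Conditionally on the $z_i$, the variable defining $N_0$ is of the form $|P(s)|$ with all $|s_{ji}|\le R$. Lemma 4.3 therefore gives
$$
N_0\le2\rho^{4d}M_0 .
$$

If $M_0=0$, then $\zeta=0$ and (17) shows that $F$ is constant $\mu$-almost everywhere. In that case $\Delta(\mu(F))=0$ almost surely.

Otherwise choose $\sigma_1,\dots,\sigma_q$ successively by Lemma 4.2. At step $l$ the functions $u$ and $b$ are $M_l$ and $N_l$, regarded as functions of $\sigma_l$, and $(M,N)=(M_{l-1},N_{l-1})$. The constructions in that lemma are measurable in the preceding choices. Thus $M_l>0$ throughout, and
$$
\exp\Big(\theta\sum_{i\le l}I(\sigma_i)\Big)\Big(\frac{N_l}{M_l}\Big)^p
$$
is a supermartingale. At the last step $N_q=M_q=Q(\sigma_1,\dots,\sigma_q)>0$. Hence $\Delta(\mu(F)-\zeta)\le\sum_lI(\sigma_l)$, and
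$$
\mathbb E\exp\Big(\theta\sum_lI(\sigma_l)\Big)\le(2\rho^{4d})^p .
$$
Markov's inequality proves both assertions. ∎

### Proof of Corollary 2.2

We have $n^{-d}\le\zeta$. If $\mu(F)\ge\varepsilon$, it follows that $\Delta(\varepsilon-\zeta)\le\Delta(\mu(F)-n^{-d})$, and Theorem 2.1 applies. ∎

### Proof of Theorem 3.1

For the first assertion we may assume $n_*\ge2$. Let $x_S$ attain the maximum defining $n_*$. Since $n_*^{|S|}\le1/\varepsilon$, we have $|S|\le3d_*$.

Put $\nu_j=(1-1/n_*)\mu_j+\delta_{x_j}/n_*$ for $j\in S$, and $\nu_j=\mu_j$ otherwise. Then $\nu(F)\ge n_*^{-|S|}\mu(F|x_S)=\varepsilon$. The laws of the data under $\mu$ and $\nu$ are within $n|S|/n_*$ in total variation. This distance must be at least $1-2\delta\ge1/2$, which proves the assertion.

For the second assertion put
$$
R=4n_*,\qquad U_s=\frac\varepsilon4R^s,\qquad\iota=\frac1{12\log(4/\varepsilon)},\qquad q=1+\iota .
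$$
Then $\mu(F|x_S)\le U_{|S|}$ for all $x_S$, including $S=\emptyset$. We first show that $\hat\mu$ inherits these bounds up to a factor $3/2$. As in Kim and Vu [20], we control all the conditional expectations simultaneously.

Start with the function $F(x_S,\cdot)+U_{|S|}/10$, and integrate its free variables of index $i\le j$ against $\hat\mu_i$. Let $N_j(x_S)$ be the $L^q(\mu)$ norm of the result in the remaining variables. Then
$$
N_j(x_S)\ge U_{|S|}/10,\qquad N_0(x_S)\le U_{|S|}^{1/q}+U_{|S|}/10\le1.2\,U_{|S|}.
$$
Stop at the first $j$ for which some $N_j(x_S)$ exceeds $1.5\,U_{|S|}$. Only those $x_S$ with $U_{|S|}<1$ can cause a stop, and there are at most $\ell^{d_*}$ of them.

Suppose that we have not stopped by time $j-1$. If $j\in S$, then $N_j(x_S)=N_{j-1}(x_S)$. Otherwise let $b(y)$ be the norm defining $N_{j-1}(x_S)$ with the $j$th variable fixed at $y$, divided by $N_{j-1}(x_S)$. Then
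$$
\mu_j(b^q)=1,\qquad 0\le b(y)\le\frac{N_{j-1}(x_S,y)}{N_{j-1}(x_S)}\le15R .
$$
Minkowski's inequality gives $N_j(x_S)\le N_{j-1}(x_S)\,\hat\mu_j(b)$.

On $[0,15R]$ we have $b^q\ge1+q(b-1)+\iota(b-1)^2/(30R)$. With $t=\iota/(60R)$, it follows that $\mu_j(b-1)\le-t\mu_j((b-1)^2)$. Using $e^x\le1+x+x^2$ for $x\le1$, we obtain $\mu_j(e^{t(b-1)})\le1$. Hence
$$
\mathbb E\,\hat\mu_j(b)^{nt}\le\mathbb Ee^{nt(\hat\mu_j(b)-1)}\le1 .
$$
Each stopped process $N_j(x_S)^{nt}$ is therefore a supermartingale. The probability of stopping is at most $\ell^{d_*}(4/5)^{nt}$, and this is at most $\delta$ by the assumption on $n$. If we never stop, then
$$
\hat\mu(F|x_S)\le\frac{3\varepsilon}8R^{|S|}\qquad\text{for all }x_S.\tag{18}
$$

Now assume (18), and let $\nu$ be a product measure with $\sum_j\mathrm{KL}(\hat\mu_j\|\nu_j)\le H:=\iota/(50R)$. On the support of $\hat\mu_j$, put $y_j=\nu_j/\hat\mu_j-1$ and $\varphi_j=\min(y_j,\iota)$. Then $\nu_j=(1+\varphi_j)\hat\mu_j+\pi_j$ with $\pi_j\ge0$, and $\hat\mu_j(\varphi_j)\le0$.

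The divergence $\mathrm{KL}(\hat\mu_j\|\nu_j)$ equals $\hat\mu_j(y_j-\log(1+y_j))$ plus the mass of $\nu_j$ off that support. Moreover, $y-\log(1+y)$ is at least $y^2/4$ for $y\le\iota$, and at least $\iota y/4$ for $y\ge\iota$. Consequently
$$
\sum_j\hat\mu_j(\varphi_j^2)\le4H,\qquad\sum_j\pi_j(1)\le4H/\iota .
$$
Since $\varphi_j/\iota\le1$, we have $\hat\mu_j((1+\varphi_j)^{1/\iota})\le1+\hat\mu_j(\varphi_j^2)/\iota^2$. Hölder's inequality thus gives
$$
\int F(x_S,\cdot)\,d\bigotimes_{j\notin S}(1+\varphi_j)\hat\mu_j\le\hat\mu(F|x_S)^{1-\iota}e^{4H/\iota}.
$$
Expand $\nu$ according to the set $S$ of coordinates in which $\pi_j$ is used. By (18),
$$
\nu(F)\le\Big(\frac{3\varepsilon}8\Big)^{1-\iota}e^{4H/\iota}\prod_j\big(1+R\pi_j(1)\big)\le\frac{3\varepsilon}8\,e^{1/12+4/25}<\frac\varepsilon2 .
$$
Hence $\Delta(\varepsilon/2)\ge nH$. The assumption on $n$ implies $n\ge\max(R,C_1)$, so the value of $d$ in Corollary 2.2 is at most $d_*$. It also implies $nH>2\log\delta^{-1}+C_1d_*\ge r$. The test therefore certifies. ∎

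## 5 Appendix

The following examples show that both terms in the threshold of Theorem 2.1 are needed.

**Example 5.1 (The coefficient of $\log\delta^{-1}$).** Let $m=1$ and $F(x)=x$ on $\{0,1\}$. Let $\delta<1/2$ and $n\ge\log\delta^{-1}$. Choose $\varepsilon=\mu(F)$ so that $(1-\varepsilon)^n=2\delta$, and note that $1-\varepsilon\ge e^{-1}$. With probability $2\delta$ no failure is observed. In that case, for every $d\ge1$,
$$
\Delta(\varepsilon-n^{-d})\ge-n\log(1-\varepsilon+n^{-d})\ge\log\delta^{-1}-4 .
$$
Every valid threshold is therefore at least $\log\delta^{-1}-4$.

**Example 5.2 (The dependence on $d$).** Let $m\ge300$, let $n_j=n\ge2$ for all $j$, and let $F(x)=\prod_jx_j$ on $\{0,1\}^m$. Suppose that $\mu_j(\{1\})=1/n$, and take $d=m+1$.

Let $Y_j$ be the number of ones observed for input $j$. By Chebyshev's inequality, with probability at least $1/2$ at least $m/5$ of the $Y_j$ vanish and $\sum_jY_j\le2m$.

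If $\nu(F)\ge\mu(F)-n^{-d}$, then the numbers $\lambda_j=n\nu_j(\{1\})$ satisfy $\prod_j\lambda_j\ge1/2$. For $s=e^{-15}$, minimizing over $\lambda_j$ gives
$$
\begin{aligned}
n\,\mathrm{KL}(\hat\mu_j\|\nu_j)-s\log\lambda_j&\ge Y_j\log\frac{Y_j}{\lambda_j}+\lambda_j-Y_j-s\log\lambda_j\\
&\ge Y_j\log Y_j-(Y_j+s)\log(Y_j+s)+s .
\end{aligned}
$$
The last expression equals $16s$ if $Y_j=0$, and is at least $-sY_j$ otherwise. Summing over $j$ shows that, with probability at least $1/2$,
$$
\Delta(\mu(F))\ge\Delta(\mu(F)-n^{-d})\ge s\Big(\frac{16m}5-2m-\log2\Big)\ge s(d-1).
$$
For $\delta<1/2$ a valid threshold must thus grow linearly in $d$. Without a tolerance it must grow linearly in $m$.
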